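# On the Distances Realizable by the Chatterjee Correlation Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every matrix with unit diagonal and all other entries in $(0,1)$ is the matrix of pairwise Chatterjee coefficients of a random vector with a positive analytic density. It follows that no continuous function of the two directed coefficients satisfies a non-trivial relaxed triangle inequality. When the entries $0$ and $1$ are allowed, we determine all realizable matrices of order three, and we prove that realizability is undecidable if the order is part of the input.

*Keywords:* Triangle inequality, Compatibility problem, Undecidability

## 1 Introduction

The dependence among several random variables is often summarized by a table of pairwise correlations. For the classical coefficients, the entries of this table constrain one another. A Pearson matrix, for example, is positive semidefinite, so two variables that are strongly correlated with a third are correlated with each other.

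The coefficient of Chatterjee (2021), whose population version goes back to Dette et al. (2013), measures how well one variable predicts another. For a non-constant $Y$ with law $\mu_Y$, it is

$$\xi(X,Y)=\frac{\int \operatorname{Var}\big[\mathrm E[\mathbf 1_{\{Y\ge t\}}\mid X]\big]\,d\mu_Y(t)}{\int \operatorname{Var}\big[\mathbf 1_{\{Y\ge t\}}\big]\,d\mu_Y(t)}\in[0,1].$$

The value $0$ characterizes independence, and the value $1$ characterizes the case where $Y$ is a function of $X$. The coefficient gives a directed distance $d=1-\xi$. Any function $\Phi:[0,1]^2\to\mathbb R_{\ge0}$ then gives another distance,

$$d_\Phi(X,Y)=\Phi\big(d(X,Y),d(Y,X)\big).$$

Chierichetti, Giacchini and Kumar (2025) considered six choices, the last two taken from Fuchs and Wang (2024):

| Distance | $d$ | $d'$ | $d'_{\min}$ | $d'_{\rm avg}$ | $d'_{\rm prod}$ | $d'_{\rm sum}$ |
|---|---|---|---|---|---|---|
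| $\Phi(u,v)$ | $u$ | $\min\{u,v\}$ | $\max\{u,v\}$ | $(u+v)/2$ | $u+v-uv$ | $\min\{1,u+v\}$ |

Their main theorem is that $d'$ can violate the triangle inequality by any factor, and by any additive amount below $1$. For $d$, $d'_{\min}$ and $d'_{\rm avg}$ they obtained a factor of about $1.09$ and an additive amount of about $0.05$, and asked whether an approximate triangle inequality holds. They left the metricity of the last two distances open.

A triangle inequality is only one relation that the coefficients might satisfy, and in this paper we look for all such relations. We call $M$ a *Chatterjee matrix* if $M_{ij}=\xi(X_i,X_j)$ for some non-constant real random variables $X_1,\dots,X_n$, and we ask which matrices are of this form.

**Our Contributions.** Our main result is that, away from the values $0$ and $1$, there are no relations at all. For every $n$, the $n(n-1)$ coefficients can be given arbitrary values in $(0,1)$, exactly, by a vector with uniform marginals and a positive analytic density (Theorem 2).

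This determines every relaxed triangle inequality for every continuous $\Phi$ (Theorem 3). In particular, all six distances admit violations by any factor and by any additive amount below $1$, which answers both questions above. Violations by any given factor can even occur in all $\binom n3$ triples at once (Theorem 4).

We then allow the values $0$ and $1$. Three explicit conditions describe all Chatterjee matrices of order three (Theorem 6). They imply that the three $d'$-distances of a triple can be any point of $[0,1]^3$. No effective description covers all orders: it is undecidable whether a given rational matrix is a Chatterjee matrix (Theorem 11).

**Related Work.** The closest work is Chierichetti et al. (2025), and we know of no later improvement of its bounds. Ansari and Rockel (2025) found the joint range of $\xi$ and Spearman's coefficient for a single pair, and Dong et al. (2025) studied spectra of empirical Chatterjee matrices. Realizable matrices have been studied for the coefficients of Spearman (Wang et al., 2019; Wang and Zhang, 2026) and Kendall (McNeil et al., 2022).

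Our constructions build on several known ideas. Hiding dependence at fine scales is the principle behind shuffles of Min (Kimeldorf and Sampson, 1978; Mikusiński et al., 1992). Bücher and Dette (2024) mix a shuffle with independence to prescribe one value of $\xi$. Section 3 uses common shocks in the manner of Marshall and Olkin (1967) and the decomposition of Hoeffding (1948). Two of its necessary conditions are forms of data processing (Azadkia and Chatterjee, 2021; Chatterjee and Vidyasagar, 2024). Li (2023) and Kühne and Yashfe (2022) used word problems to prove that conditional independence implication is undecidable. Our input concerns only pairs of variables, and our reduction starts from a theorem of Slofstra (2020).

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $U(0,1)$ be the uniform law on $[0,1]$. A random vector is *smooth* if its marginals are $U(0,1)$ and it has a strictly positive real-analytic density on $[0,1]^n$.

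Let $L_0^2$ be the space of square-integrable variables with mean zero. The map $P_X=\mathrm E[\,\cdot\mid X]$ is an orthogonal projection on this space. With $f_t=\mathbf 1_{\{Y\ge t\}}-\Pr[Y\ge t]$, define for a bounded operator $T$ on $L^2_0$

$$\tau_Y(T)=\frac{\int\langle Tf_t,f_t\rangle\,d\mu_Y(t)}{\int\|f_t\|^2\,d\mu_Y(t)},\qquad\text{so that}\qquad \xi(X,Y)=\tau_Y(P_X).$$

We abbreviate $P_{X_i}$ and $\tau_{X_i}$ to $P_i$ and $\tau_i$. If $Y\sim U(0,1)$, the denominator is $1/6$. If also $Y'\sim U(0,1)$, then expanding $|Y-Y'|=\int_0^1(\mathbf 1_{\{Y\ge t\}}-\mathbf 1_{\{Y'\ge t\}})^2dt$ gives the standard identity

$$6\int_0^1\operatorname{Cov}\big[\mathbf 1_{\{Y\ge t\}},\mathbf 1_{\{Y'\ge t\}}\big]\,dt=1-3\,\mathrm E|Y-Y'|.\tag{1}$$

**Organization.** Section 2 treats coefficients in $(0,1)$ and the consequences for metricity. Section 3 describes all matrices of order three, and Section 4 proves undecidability. Section 5 lists some remaining questions.

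## 2 Generic Case

In this section we construct variables whose coefficients can be adjusted almost independently of each other.

**Lemma 1.** *Fix $n,N\ge2$, and let $p=(p_{ij})_{i\ne j}\in[0,1]^{n(n-1)}$. Take mutually independent variables $A_i,R_{ij}$ uniform on $\{0,\dots,N-1\}$, $B_{ij}$ Bernoulli with mean $\sqrt{p_{ij}}$, $V_i\sim U(0,1)$, and $Z_i$ standard normal. Define:*

*(i) $G_{ij}=A_j$ if $B_{ij}=1$, and $G_{ij}=R_{ij}$ otherwise;*

*(ii) $W_i\in[0,1]$ as the number whose base-$N$ digits are $A_i$, then the $G_{ij}$ for $j\neq i$ in increasing order of $j$, then the digits of $V_i$;*

*(iii) $X_i=W_i+\eta Z_i \bmod 1$.*

*There is an $\eta>0$, depending only on $n$ and $N$, with the following properties. For every $p$, the vector $(X_1,\dots,X_n)$ is smooth and $|\xi(X_i,X_j)-p_{ij}|\le5/N$ for all $i\ne j$. Moreover, each $\xi(X_i,X_j)$ is continuous in $p$.*

The construction exploits the different roles of the two arguments of $\xi$. A predictor can use all of its digits, whereas a response is judged almost entirely by its first digit. So $W_i$ can store information about the other variables at almost no cost to its role as a response.

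We postpone the proof and first derive the main result.

**Theorem 2.** *Let $n\ge2$, and let $M$ be an $n\times n$ matrix with unit diagonal and all other entries in $(0,1)$. Then $M$ is the Chatterjee matrix of a smooth random vector.*

*Proof.* Let $m$ be the vector of off-diagonal entries of $M$, and choose $N$ so that all of them lie in $[5/N,1-5/N]$. Let $F(p)=(\xi(X_i,X_j))_{i\ne j}$ for the variables of Lemma 1. The map $p\mapsto m+p-F(p)$ is continuous and sends $[0,1]^{n(n-1)}$ into itself. By Brouwer's theorem it has a fixed point, and there $F(p)=m$. □

We can now show that $d_\Phi$ satisfies a relaxed triangle inequality only when the range of $\Phi$ makes that inequality automatic.

**Theorem 3.** *Let $\Phi:[0,1]^2\to\mathbb R_{\ge0}$ be continuous, not necessarily symmetric, and let $K\ge1$ and $\delta\ge0$. The inequality*

$$d_\Phi(X,Z)\le K\big(d_\Phi(X,Y)+d_\Phi(Y,Z)\big)+\delta\tag{2}$$

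*holds for all non-constant $X,Y,Z$ if and only if $\max\Phi\le2K\min\Phi+\delta$. If this condition fails, then some smooth triple violates (2).*

*Proof.* The condition clearly implies (2). Suppose that it fails. By continuity there are $a,b\in(0,1)^2$ with $\Phi(b)>2K\Phi(a)+\delta$. Theorem 2 gives a smooth triple with

$$(d(X,Y),d(Y,X))=(d(Y,Z),d(Z,Y))=a,\qquad(d(X,Z),d(Z,X))=b,$$

and this triple violates (2). □

All six distances of Section 1 have $\min\Phi=0$ and $\max\Phi=1$. They therefore violate (2) for every $K$ and every $\delta<1$. The choice $\Phi=c-1+\min\{u,v\}$ recovers the threshold $c\ge2$ that Chierichetti et al. (2025, Theorem 3) found for shifts of $d'$.

Those authors also counted violating triples in data. The next result gives the worst possible counts.

**Theorem 4.** *Let $n\ge3$ and $K\ge1$.*

*(i) There is a smooth vector such that, for each of the six distances $D$ and all $i<j<k$, we have $D(X_i,X_k)>K\big(D(X_i,X_j)+D(X_j,X_k)\big)$.*

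*(ii) There is a smooth vector for which this inequality holds with $D=d$ for half of the ordered triples of distinct indices. No vector has a larger fraction.*

*Proof.* Let $0<\epsilon<1/(4K)$. For (i), use Theorem 2 to set $d(X_i,X_j)=\epsilon^{\,n-|i-j|}$ for $i\ne j$. Each of the six functions satisfies $u\le\Phi(u,u)\le2u$. Hence $D(X_i,X_j)+D(X_j,X_k)\le4\epsilon D(X_i,X_k)$.

For (ii), set $d(X_i,X_j)=\epsilon^{\,n-((j-i)\bmod n)}$ for $i\ne j$. The inequality then holds whenever $i,j,k$ are in cyclic order. For any vector it implies $d(X_i,X_k)>d(X_i,X_j)$, so it cannot hold for both $(i,j,k)$ and $(i,k,j)$. □

It remains to analyze the construction.

*Proof of Lemma 1.* Conditionally on $B=(B_{ij})$, the digits of each $W_i$ are independent and uniform. So $W_i\sim U(0,1)$ and $W_i$ is independent of $B$. It follows that $X_i\sim U(0,1)$ and that $X_i$ is independent of $Z_i$. The joint density is $x\mapsto\mathrm E\prod_i\theta(x_i-W_i)$, where $\theta$ is the periodized density of $\eta Z_1$. The function $\theta$ is entire and positive on $\mathbb R$, so the vector is smooth.

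We first estimate $\xi(W_i,W_j)$. The digits of $W_i$ other than $G_{ij}$ are independent of $(A_j,G_{ij})$. Hence the law of $A_j$ given $W_i$ is a mixture of the point mass at $G_{ij}$, with weight $\sqrt{p_{ij}}$, and the uniform law.

Let $W_j'$ be a conditionally independent copy of $W_j$ given $W_i$, and let $A_j'$ be its first digit. The law of $(A_j,A_j')$ is a mixture of two equal uniform digits, with weight $p_{ij}$, and two independent uniform digits. Therefore

$$\frac3N\,\mathrm E|A_j-A_j'|=(1-p_{ij})(1-N^{-2}).$$

By (1), $\xi(W_i,W_j)=1-3\mathrm E|W_j-W_j'|$. Since $|W_j-W_j'|$ is within $1/N$ of $|A_j-A_j'|/N$, we get

$$|\xi(W_i,W_j)-p_{ij}|\le3/N+1/N^2\le4/N.$$

Next we account for the noise. Define contractions on $L^2(0,1)$ by

$$L_\eta h(x)=\mathrm E\,h(x+\eta Z_1\bmod1),\qquad T_bh(x)=\mathrm E[h(W_j)\mid W_i=x,\,B=b].$$

Put $T(p)=\sum_b\Pr[B=b]\,T_b$. By the two independence statements above and the symmetry of $Z_i$, we have $\mathrm E[h(X_j)\mid X_i]=(L_\eta T(p)L_\eta h)(X_i)$. With $u_t=\mathbf 1_{[t,1]}-(1-t)$, this gives

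$$\xi(X_i,X_j)=6\int_0^1\|L_\eta T(p)L_\eta u_t\|^2\,dt,$$

which is continuous in $p$.

As $\eta\to0$, the operators $L_\eta$ converge strongly to the identity. There are finitely many values of $b$, so $\max_b\|L_\eta T_bL_\eta u_t-T_bu_t\|\to0$ for every $t$. By bounded convergence, $\xi(X_i,X_j)\to\xi(W_i,W_j)$ uniformly in $p$. Choose $\eta$ so that the difference is at most $1/N$ for all $i\neq j$. □

## 3 Three-Variable Case

The values $0$ and $1$ do create constraints, and in this section we find all of them for three variables. We need a construction that preserves independence and functional dependence exactly.

**Lemma 5.** *Let $\mathcal S$ be a family of non-empty subsets of $[n]$ that covers $[n]$ and is closed under non-empty intersections. For each $k$, let $w_k$ be a probability distribution with full support on $\mathcal S_k=\{S\in\mathcal S:k\in S\}$. Then there are finitely-valued variables such that*

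$$\xi(X_i,X_k)=\sum_{S\in\mathcal S_k:\ i\in S}w_k(S)\qquad\text{for all }i,k.$$

Informally, $X_k$ is driven by a rare shock, and $w_k(S)$ is the chance that exactly the variables in $S$ observe that shock. The lemma, proved at the end of the section, supplies the sufficiency part of the following theorem.

**Theorem 6.** *A matrix $M\in[0,1]^{3\times3}$ with unit diagonal is a Chatterjee matrix if and only if the following hold for every ordering $(i,j,k)$ of $[3]$:*

*(a) If $M_{ij}=0$, then $M_{ji}=0$, and either $M_{ik}+M_{jk}<1$ or $\{M_{ik},M_{jk}\}=\{0,1\}$.*

*(b) If $M_{ij}=1$, then $M_{jk}\le M_{ik}$.*

*(c) If $M_{ij}=1$ and $M_{jk}=M_{ik}$, then $M_{ki}\le M_{ji}$, with equality only if $M_{kj}=1$.*

*Every such matrix is realized by finitely-valued variables.*

None of these constraints survives the passage to $d'$.

**Corollary 7.** *The triple $\big(d'(X,Y),d'(X,Z),d'(Y,Z)\big)$ takes every value in $[0,1]^3$.*

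*Proof.* After relabeling, the target is $(1-a,1-b,1-c)$ with $a\le b\le c$. Take

$$M=\begin{pmatrix}1&a/4&b/4\\a&1&c/2\\b&c&1\end{pmatrix}.$$

Condition (a) holds because $M_{13}+M_{23}\le3/4$, and because $a=0$ whenever $b$ or $c$ is zero. If an off-diagonal entry equals $1$, then $c=1$. Conditions (b) and (c) then follow from $M_{13}<M_{23}$, $M_{12}<M_{32}$ and $M_{21}\le M_{31}$. □

For necessity we use the following fact, which converts equalities between coefficients into equalities between operators. It is an operator form of the argument by which Azadkia and Chatterjee (2021) detect conditional independence.

**Lemma 8.** *If $\tau_Y(T^*T)=0$, then $TP_Y=0$. In particular, if $P\le Q$ are orthogonal projections with $\tau_Y(P)=\tau_Y(Q)$, then $PP_Y=QP_Y$.*

*Proof.* We have $Tf_t=0$ for all $t$ in a set $D$ with $\mu_Y(D)=1$. Fix $s\in\mathbb R$. If $D\cap[s,\infty)$ is empty, then $f_s=0$. Otherwise choose a non-increasing sequence $t_m$ in this set such that the intervals $[t_m,\infty)$ cover it. Then $f_{t_m}\to f_s$ in $L^2$. So $Tf_s=0$ for all $s$, and the $f_s$ span a dense subspace of the range of $P_Y$. For the second statement, take $T=Q-P$. □

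*Proof of Theorem 6.* **Necessity.** If $M_{ij}=0$, then $X_i$ and $X_j$ are independent. So $M_{ji}=0$ and $P_i+P_j$ is a projection, which gives $M_{ik}+M_{jk}\le1$.

Suppose that equality holds. By Lemma 8, every event $A\in\sigma(X_k)$ satisfies $\mathbf 1_A=g(X_i)+h(X_j)$ for some $g,h$. A sum of two independent non-constant variables has at least three points in its support. So, up to null sets, $A$ belongs to $\sigma(X_i)$ or to $\sigma(X_j)$. Under symmetric difference $\sigma(X_k)$ is a group, and no group is the union of two proper subgroups. Hence $X_k$ is a function of $X_i$ or of $X_j$, which proves (a).

If $M_{ij}=1$, then $P_j\le P_i$, which proves (b). If also $M_{jk}=M_{ik}$, Lemma 8 gives $P_jP_k=P_iP_k$, and taking adjoints gives $P_kP_j=P_kP_i$. Put $T=(I-P_k)P_j$. Every $f$ in the range of $P_i$ satisfies

$$\|P_jf\|^2-\|P_kf\|^2=\|P_jf\|^2-\|P_kP_jf\|^2=\|Tf\|^2.$$

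Thus $M_{ji}-M_{ki}=\tau_i(T^*T)\ge0$. Equality forces $T=TP_i=0$, that is, $M_{kj}=1$. This proves (c).

**Sufficiency.** Let $\mathcal S$ consist of the non-empty sets $S\subseteq[3]$ that obey these rules for every ordering $(i,j,k)$:

- if $M_{ij}=0$, then $\{i,j\}\not\subseteq S$;
- if $M_{ij}=1$ and $j\in S$, then $i\in S$;
- if $M_{ij}=1$, $M_{jk}=M_{ik}$ and $\{i,k\}\subseteq S$, then $j\in S$.

Each rule is preserved by intersections.

Fix $k$, call the other indices $i,j$, and put $x_i=M_{ik}$ and $x_j=M_{jk}$. Represent a set $S\ni k$ by its indicators $(s_i,s_j)\in\{0,1\}^2$. The rules reduce to the following, together with the versions in which $i$ and $j$ are exchanged:

1. $s_i=x_i$, if $x_i\in\{0,1\}$.
2. $s_i+s_j\le1$, if $M_{ij}=0$.
3. $s_i\le s_j$, if one of these holds: (α) $M_{ji}=1$; (β) $M_{ij}=1$ and $x_i=x_j$; (γ) $M_{kj}=1$ and $M_{ki}=M_{ji}$.

By Lemma 5, it suffices to find a random pair $(s_i,s_j)$ with mean $(x_i,x_j)$ whose support is exactly the set of allowed pairs.

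Suppose that $s_i\le s_j$ is imposed. We claim that $x_i\le x_j$, and that if $x_i=x_j$ then $s_j\le s_i$ is imposed as well. In case (α), the inequality is (b), and equality triggers the exchanged version of (β). In case (β), the exchanged version of (α) applies. In case (γ), condition (c) for the ordering $(k,j,i)$ gives $x_i\le x_j$, and equality gives $M_{ij}=1$, which is again the exchanged version of (α). This proves the claim.

If $s_i\le s_j$ is imposed and $M_{ij}=0$, then only (γ) is possible. In that case $M_{ki}=0$, and so $x_i=0$.

Suppose first that $x_i$ or $x_j$ lies in $\{0,1\}$. Take $s_i$ and $s_j$ independent, so that the support is the set allowed by rule 1. When rule 2 applies, (a) shows that one of the means is $0$. When $s_i\le s_j$ is imposed, the claim shows that $x_i=0$ or $x_j=1$. So rules 2 and 3 exclude no point of the support.

Suppose now that $x_i,x_j\in(0,1)$. Give the pairs $(1,1),(1,0),(0,1),(0,0)$ the masses

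$$z,\qquad x_i-z,\qquad x_j-z,\qquad1-x_i-x_j+z.$$

If rule 2 applies, then neither version of rule 3 does. Take $z=0$; the other three masses are positive by (a). If a version of rule 3 applies, say $s_i\le s_j$, take $z=x_i$. Then $(1,0)$ has mass zero, and $(1,1)$ and $(0,0)$ have positive mass. By the claim, the mass of $(0,1)$ is non-negative and vanishes exactly when that pair is forbidden. If no rule applies, take $z=x_ix_j$. In every case the support is the allowed set. □

We finish the section with the construction.

*Proof of Lemma 5.* Let $\rho=\frac12\min_{k,S}w_k(S)$, where $S$ ranges over $\mathcal S_k$. Let $\mathcal B$ be the compact convex set of tuples $p=(p_1,\dots,p_n)$ such that $p_k$ is a distribution on $\mathcal S_k$ and $\|p-w\|_\infty\le\rho$.

For $p\in\mathcal B$ and small $\epsilon>0$, take independent Bernoulli variables $\beta_{k,S}$ with means $\epsilon p_k(S)$, for $k\in[n]$ and $S\in\mathcal S_k$. Let $X_i$ be a fixed injective real function of all the bits $\beta_{k,S}$ with $i\in S$. Choose it to be zero when all these bits vanish, negative when some $\beta_{i,S}$ equals $1$, and positive otherwise.

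The products

$$\chi_\alpha=\prod_{(k,S)\in\alpha}\big(\beta_{k,S}-\epsilon p_k(S)\big),\qquad\alpha\ne\emptyset,$$

form an orthogonal basis of $L^2_0$. Let $C(\alpha)=\bigcap_{(k,S)\in\alpha}S$, which is empty or belongs to $\mathcal S$. The projection $P_i$ fixes $\chi_\alpha$ if $i\in C(\alpha)$, and annihilates it otherwise. So $P_i=\sum_{S\in\mathcal S_i}Q_S$, where $Q_S$ projects onto the span of the $\chi_\alpha$ with $C(\alpha)=S$.

Put $F_k(p)(S)=\tau_k(Q_S)$. Since $\tau_k(P_k)=1$, this is a probability distribution concentrated on $\mathcal S_k$. It is continuous in $p$, and

$$\xi(X_i,X_k)=\sum_{S\in\mathcal S_k:\ i\in S}F_k(p)(S).$$

It remains to solve $F(p)=w$. All estimates below are uniform on $\mathcal B$.

We have $\Pr[X_k\ne0]\le n\epsilon$, so the functions $f_t$ of $X_k$ satisfy $\|f_t\|^2\le n\epsilon$. The thresholds $t\neq0$ therefore contribute $O(\epsilon^2)$ to the numerator and the denominator of $\tau_k(Q_S)$. The threshold $t=0$ has weight $1-O(\epsilon)$.

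Let $\Sigma=\sum_S\beta_{k,S}$. Then $\mathbf 1_{\{X_k<0\}}=\min\{\Sigma,1\}$, and

$$\mathrm E\big(\Sigma-\min\{\Sigma,1\}\big)^2\le\mathrm E[\Sigma(\Sigma-1)]\le\epsilon^2.$$

So $\|f_0+\Sigma-\mathrm E\Sigma\|\le\epsilon$. For $S\in\mathcal S_k$ we have $Q_S(\Sigma-\mathrm E\Sigma)=\beta_{k,S}-\epsilon p_k(S)$, and hence

$$\|Q_Sf_0\|^2=\epsilon p_k(S)+O(\epsilon^{3/2}),\qquad\|f_0\|^2=\epsilon+O(\epsilon^{3/2}).$$

Thus $F(p)=p+O(\sqrt\epsilon)$. For small $\epsilon$, the map $p\mapsto w+p-F(p)$ sends $\mathcal B$ into itself, and Brouwer's theorem gives a solution. □

## 4 General Case

In this section we show that Theorem 6 has no effective extension to all orders, because equalities between coefficients can encode the relations of a group.

Given a finite set $V$ and a set of triples $R\subseteq V^3$, with repeated entries allowed, let

$$\Gamma(V,R)=\big\langle\,V\ \big|\ v^2=1\text{ for }v\in V,\quad abc=1\text{ for }(a,b,c)\in R\,\big\rangle.$$

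**Lemma 9.** *Let $J\in V$. Consider the following conditions on a matrix $M$ indexed by $\{0\}\sqcup V\sqcup R$:*

*(i) $M_{0v}=1$ for all $v\in V$;*

*(ii) for every $r=(a,b,c)\in R$,*

$$M_{ar}=M_{br}=M_{cr}=1,\qquad M_{ab}=M_{rb},\quad M_{bc}=M_{rc},\quad M_{ca}=M_{ra},$$
$$M_{a0}+M_{b0}+M_{c0}=1+2M_{r0};$$

*(iii) $M_{J0}<1$.*

*If a Chatterjee matrix satisfies them, then $J\ne1$ in $\Gamma(V,R)$. Conversely, if $J\ne1$, then they are satisfied by a rational Chatterjee matrix of $U(0,1)$ variables.*

The idea is that (i) and (ii) force the reflections $2P_v-P_0$ to obey the relations of the group. Before giving the details, we combine the lemma with a known undecidability result.

The *solution group* of a finite linear system over $\mathbb Z_2$ has one generator for each unknown and a further central generator $J$. All generators have square $1$, and unknowns that occur in a common equation commute. Each equation $x_{i_1}+\dots+x_{i_s}=b$ contributes the relation $x_{i_1}\cdots x_{i_s}=J^b$.

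**Theorem 10** (Slofstra, 2020, Theorem 2.2 and Corollary 3.3)**.** *No algorithm decides, given a linear system over $\mathbb Z_2$, whether $J=1$ in its solution group.*

**Theorem 11.** *The set of rational Chatterjee matrices of all orders is not recursively enumerable. In particular, membership in it is undecidable. The same is true if the variables are required to have continuous marginals.*

*Proof.* A solution group can be rewritten effectively as some $\Gamma(V,R)$ with $J\in V$. Replace a relation $ab=ba$ by a new generator $c$ and the triple $(a,b,c)$. Replace a relation $a_1\cdots a_s=1$ among commuting generators by new generators $c_0,\dots,c_s$ and the triples $(c_0,c_0,c_0)$, $(c_s,c_s,c_s)$ and $(c_{l-1},a_l,c_l)$ for $l\in[s]$. These say that $c_0=c_s=1$ and $c_l=a_1\cdots a_l$. The relations $c_l^2=1$ then follow from commutativity, so the group is unchanged.

The systems with $J=1$ can be enumerated by listing consequences of the relations. If either set of matrices were recursively enumerable, Lemma 9 would let us enumerate the systems with $J\ne1$ as well. This contradicts Theorem 10. □

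In contrast with order three, some rational Chatterjee matrix therefore has no finitely-valued realization. Indeed, for a given number of values, the coefficients are rational functions of the joint probabilities. Tarski's decision procedure for the real field thus enumerates the rational matrices that have such a realization.

*Proof of Lemma 9.* Write $\Gamma=\Gamma(V,R)$.

**From matrices to the group.** Let $r=(a,b,c)\in R$. The entries equal to $1$ give $P_r\le P_a,P_b,P_c\le P_0$. By Lemma 8, the equality $M_{ab}=M_{rb}$ gives $P_aP_b=P_rP_b=P_r$, and likewise for the other two pairs. Hence

$$P_r,\qquad P_a-P_r,\qquad P_b-P_r,\qquad P_c-P_r$$

are mutually orthogonal projections. Their sum $Q$ satisfies $Q\le P_0$, and $\tau_0(Q)=1$ by the last equation of (ii). Lemma 8 gives $Q=P_0$.

On the range of $P_0$, the operators $\sigma_v=2P_v-P_0$ square to the identity. On the ranges of the four projections above, $(\sigma_a,\sigma_b,\sigma_c)$ acts by the signs $(+,+,+)$, $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$. So $\sigma_a\sigma_b\sigma_c$ is the identity, and $v\mapsto\sigma_v$ defines a representation of $\Gamma$. By (iii), $\sigma_J$ is not the identity. Thus $J\ne1$.

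**From the group to matrices.** Assume $J\ne1$. Attach to the indices the finite subgroups $H_0=\{1\}$, $H_v=\langle v\rangle$ and, for $r=(a,b,c)$, $H_r=\{1,a,b,c\}$. The last is a quotient of $\mathbb Z_2^2$.

A *model* consists of a measure-preserving action of $\Gamma$ on a standard probability space and, for each index $x$, a variable $X_x\sim U(0,1)$ that generates the $\sigma$-algebra of $H_x$-invariant events up to null sets. Let $\Gamma$ act on functions by $gf=f\circ g^{-1}$. In a model, $P_x$ is the average over $H_x$, so

$$P_0=I,\qquad P_v=\tfrac12(I+v),\qquad P_r=\tfrac14(I+a+b+c).$$

It follows that $P_aP_b=P_r=P_rP_b$, likewise for the other two pairs, and $P_a+P_b+P_c=I+2P_r$. Every model therefore satisfies (i) and (ii).

By (1),

$$M_{xy}=1-\frac1{|H_x|}\sum_{g\in H_x}\lambda(y,g),\qquad\text{where }\lambda(y,g)=3\,\mathrm E|gX_y-X_y|.\tag{3}$$

The number $\lambda(y,g)$ vanishes for $g\in H_y$, and depends on $g$ only through the double coset $H_ygH_y$. Let $\mathcal D$ be the finite set of pairs $(y,H_yvH_y)$ with $v\in V$ and $v\notin H_y$. It contains $(0,\{J\})$. Each model gives a vector $\lambda\in\mathbb R_{\ge0}^{\mathcal D}$, which determines $M$ by (3). Let $\Lambda$ be the set of these vectors.

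It suffices to prove that $\Lambda$ has non-empty interior. It then contains a rational point with positive coordinates. The corresponding $M$ is rational, and $M_{J0}=1-\lambda(0,J)/2<1$.

*Step 1: $\Lambda$ spans $\mathbb R^{\mathcal D}$.* Take the product space with independent coordinates $\omega_A\sim U(0,1)$, indexed by the finite subsets $A$ of $\Gamma$. Let $\Gamma$ act so that $g\omega_A=\omega_{gA}$.

Suppose that, for each $y$, we are given an $H_y$-invariant variable $Y_y\sim U(0,1)$ on this space. We claim that the vector $\lambda$ computed from the $Y_y$ lies in the closure of $\Lambda$. The $H_y$-invariant events form a separable measure algebra, which is atomless because $Y_y$ is measurable for it. By the isomorphism theorem (Halmos, 1950, §41), every separable atomless probability algebra is generated by a $U(0,1)$ variable. Apply this theorem on each event $\{l/N\le Y_y<(l+1)/N\}$, and rescale the generator to $[l/N,(l+1)/N)$. This gives a model with $|X_y-Y_y|\le1/N$. Each coordinate of $\lambda$ changes by at most $6/N$, which proves the claim.

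First take $Y_y=\omega_{H_y}$ for all $y$. For $g\notin H_y$, the variables $gY_y$ and $Y_y$ are independent, so we obtain the all-ones vector.

Next fix $(y,D)\in\mathcal D$, put $H=H_y$ and $m=|D|/|H|$, and replace only $Y_y$ by

$$Y=\Big(\max_{\gamma H\subseteq D}\ \omega_{H\cup\gamma H}\Big)^m.$$

This variable is uniform and $H$-invariant. Let $g\notin H$. A coordinate used by both $Y$ and $gY$ must have index $H\cup gH$. Since $D=D^{-1}$, both use this coordinate exactly when $g\in D$. So $\lambda(y,g)=1$ for $g\notin D$. For $g\in D$ we have $\Pr[Y\le t,\ gY\le t]=t^{2-1/m}$, and hence

$$\lambda(y,g)=6\int_0^1\big(t-t^{2-1/m}\big)\,dt<1.$$

The new vector differs from the all-ones vector precisely in the coordinate $(y,D)$. The span of $\Lambda$ is closed, so it contains every coordinate vector.

*Step 2: $\Lambda$ contains an open set.* Choose $q=|\mathcal D|$ models whose vectors $\lambda^1,\dots,\lambda^q$ form a basis. Let model number $0$ be the trivial action on $[0,1]$, with every $X_x$ equal to the identity; its vector is zero.

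For positive weights $\pi_0,\dots,\pi_q$ with sum $1$, form the disjoint union of these spaces, giving mass $\pi_l$ to the $l$-th. On that piece set

$$X_x=\pi_0+\dots+\pi_{l-1}+\pi_lX_x^{l},$$

where $X_x^l$ is the variable of the $l$-th model. The value of $X_x$ determines both $l$ and $X_x^l$, so this is again a model. Its vector is $\sum_{l=1}^q\pi_l^2\lambda^l$. As the weights vary, these vectors fill a non-empty open set. □

## 5 Conclusion

Pairwise Chatterjee coefficients in $(0,1)$ place no restriction on one another, even for smooth vectors. A transitivity guarantee in this range must therefore come from further assumptions on the distribution.

When the values $0$ and $1$ are allowed, we have a complete description in order three and undecidability for unbounded order. We do not have a description in order four, and we do not know whether the problem is undecidable in some fixed order. We also leave open which matrices in Theorem 6 can be realized with continuous marginals.
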